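# A Short Proof of Linear Convergence for Inductive Matrix Completion via Multi-Phase Procrustes Flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang, Du and Gu (2018) showed that Multi-Phase Procrustes Flow recovers a rank-$r$ matrix at a linear rate, from a number of entries that is linear in the feature dimension $n$ and logarithmic in the ambient dimension $d$. We give a short proof of their theorem. The loss is the squared norm of a quadratic map, so its Jacobian is linear in the iterate, and a single deterministic inequality covers both descent phases. The proof uses three elementary lemmas and the matrix Bernstein inequality. It also removes one term from the sample size, allows a step size $r$ times larger in the second phase, and accounts for the dependence between the subsamples.

## 1 Introduction

In recommendation, multi-label learning and gene-disease prediction, the rows and columns of a partially observed matrix often come with features. Inductive matrix completion models this by writing the unknown matrix as $L^*=X_LM^*X_R^\top$. Here $X_L\in\mathbb R^{d_1\times n_1}$ and $X_R\in\mathbb R^{d_2\times n_2}$ are known, and $M^*$ has rank $r$. Let $d=\max\{d_1,d_2\}$ and $n=\max\{n_1,n_2\}$.

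The first guarantees gave either a sample size nearly linear in $n$ (Xu et al., 2013) or a linear rate of convergence (Jain and Dhillon, 2013). Zhang et al. (2018, Theorem 5.5) obtained both. Their algorithm consists of a spectral initialization, projected gradient descent on fresh subsamples, and plain gradient descent. Their proof rests on eight lemmas: a curvature bound and a smoothness bound for each descent phase, and four supporting estimates. This raises a question:

**Can both descent phases be analyzed by one short argument, at the same sample size and the same rate?**

We show that they can. One line of the algorithm must be read as in the original proof rather than as in the original pseudocode: the initial SVD is taken after multiplying by the feature matrices. Remark 4.1 shows that the theorem is false otherwise.

### 1.1 Main Challenges and Technical Insights

Let $Z$ be the stacked factors, $Z_\star$ the nearest balanced factorization of $M^*$, and $H=Z-Z_\star$. The usual analysis bounds $\langle\nabla f(Z),H\rangle$ from below and $\|\nabla f(Z)\|_F$ from above. Each bound expands into sampling errors of several degrees in $H$, which are estimated separately. We avoid these expansions.

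First, the loss, including its regularizer, equals $\frac12\|R(Z)\|^2$ for a quadratic map $R$. The Jacobian $J_Z$ of $R$ is linear in $Z$, so $J_Z=J_{Z_\star}+J_H$. Whenever $\eta\|J_Z\|^2\le1$, completing a square gives
$$\|H-\eta\nabla f(Z)\|_F^2\le\|H\|_F^2-\eta\Big(\|J_ZH\|^2-\tfrac14\|J_HH\|^2\Big).$$
The operator $J_{Z_\star}$ is controlled by the standard tangent space estimate. The only thing left to check along the trajectory is that the operator norm $\|J_H\|$ is small.

Second, this is an upper bound on a sample Gram matrix. For an incoherent $H$ and a fresh subsample, it follows from Bernstein's inequality at that one $H$. For very small $H$, it follows for all $H$ at once from Bernstein's inequality applied to the features.

Third, the quadratic growth bound that gives the lower estimate on $\|J_{Z_\star}H\|$ also handles the initialization. No separate perturbation theorem for singular vectors or factors is needed.

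### 1.2 Organization and Notation

Section 2 discusses earlier work. Sections 3 and 4 give the model and the algorithm, Section 5 states the results, and Section 6 concludes. The proofs are in Appendices A and B, and the one concentration inequality we cite is in Appendix C.

We write $\|\cdot\|$ for the Euclidean norm of a vector and for the operator norm of a matrix or linear map. The Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. Spaces of matrices carry the Frobenius inner product. For $W\in\mathbb R^{(n_1+n_2)\times r}$, the top $n_1$ rows form $W_U$ and the remaining rows form $W_V$, so that $W=[W_U;W_V]$. Finally, $\operatorname{sym}(A)=(A+A^\top)/2$ and $[k]=\{1,\dots,k\}$.

## 2 Related Work

### 2.1 Low-Rank Matrix Completion

Concentration of the sampling operator on the tangent space is due to Candès and Recht (2009). Recht (2011) gives a proof by matrix Bernstein. Tu et al. (2016) and Zheng and Lafferty (2016) analyze gradient descent on balanced factors through curvature and smoothness bounds. Our Lemma A.1 is a variant of Lemma 5.4 of Tu et al., combined with the usual reduction of the rectangular problem to a symmetric one (see also Ge et al., 2017).

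The inequality in Section 1.1 is the monotonicity computation for the nonlinear Landweber iteration (Hanke et al., 1995), specialized to a quadratic map. Oymak and Soltanolkotabi (2019) also control gradient descent through the operator norm of a Jacobian perturbation, in overparameterized models. Our contribution is the observation that this one norm can be bounded directly in both phases, at the sample sizes of Zhang et al.

### 2.2 Matrix Completion with Side Information

The algorithm, and the plan of using fresh samples until a uniform estimate takes over, are due to Zhang et al. (2018). Parts (a) and (b) of our Lemma A.3 use the same Gram matrices as their Lemmas B.2 and B.4, and we prove what we need about them. Zilber and Nadler (2022) obtain a restricted isometry property, which reduces the problem to matrix sensing but requires order $n^2\log d$ samples.

The closest later work is by Yang and Ma (2026). They analyze projected gradient descent without sample splitting, and they allow noise and inexact features, which we do not consider. Their proof establishes a regularity condition throughout an incoherent neighborhood of the solution. Ours needs no estimate that is uniform over that neighborhood. Their step size is smaller, so their theorem does not give the rate proved by Zhang et al. Table 1 compares the guarantees.

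Table 1: Guarantees for noiseless square problems, up to constant factors.

| Analysis | Sample size | Iterations |
|---|---|---|
| Zhang et al. (2018) | $\max\{\mu_1n,\mu_0r\kappa\}\mu_0r^2\kappa^2\log n\log d$ | $r\kappa\log n+\kappa\log(1/\epsilon)$ |
| Yang and Ma (2026) | $\mu_0^2\mu_1r^2\kappa^2n\log d$ | $\mu_0^2r^2\kappa^2\log(1/\epsilon)$ |
| This paper, original step size | $\mu_0\mu_1r^2\kappa^2n\log n\log d$ | $r\kappa\log n+\kappa\log(1/\epsilon)$ |
| This paper, larger step size | $\mu_0\mu_1r\kappa^2n(r+\log n)\log d$ | $\kappa\log n+\kappa\log(1/\epsilon)$ |

## 3 Problem Setup and Preliminaries

Let $L^*=X_LM^*X_R^\top$, where $X_L$ and $X_R$ have orthonormal columns. We take $n\ge2$, so that $\log n>0$. Write the compact SVD of the rank-$r$ matrix $M^*$ as $\bar U\Sigma^*\bar V^\top$, with singular values $\sigma_1^*\ge\dots\ge\sigma_r^*>0$ and condition number $\kappa=\sigma_1^*/\sigma_r^*$. Put $Z^*=[\bar U;\bar V]\Sigma^{*1/2}$.

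**Assumption 3.1** (Incoherence of $L^*$). $\|X_L\bar U\|_{2,\infty}^2\le\mu_0r/d_1$ and $\|X_R\bar V\|_{2,\infty}^2\le\mu_0r/d_2$.

**Assumption 3.2** (Incoherence of the features). $\|X_L\|_{2,\infty}^2\le\mu_1n_1/d_1$ and $\|X_R\|_{2,\infty}^2\le\mu_1n_2/d_2$.

Necessarily $\mu_0,\mu_1\ge1$. Each index belongs to the observed set $\Omega\subseteq[d_1]\times[d_2]$ independently with probability $p$. The sample size hypothesis concerns $|\Omega|$, and our probability bounds hold conditionally on each value of $|\Omega|$ that satisfies it. Given its size, $\Omega$ is a uniformly random subset.

For an index set $\Gamma$, let $\mathcal P_\Gamma$ set the entries outside $\Gamma$ to zero. For $Z=[U;V]$, the loss on $\Gamma$ is
$$f_\Gamma(Z)=\frac{d_1d_2}{2|\Gamma|}\big\|\mathcal P_\Gamma(X_LUV^\top X_R^\top-L^*)\big\|_F^2+\frac18\|U^\top U-V^\top V\|_F^2 .$$

## 4 The Algorithm

**Algorithm 1** (Multi-Phase Procrustes Flow; Zhang et al., 2018). Choose disjoint subsets $\Omega_0,\dots,\Omega_S$ of $\Omega$ uniformly at random, with $|\Omega_0|=\lfloor|\Omega|/2\rfloor$ and $|\Omega_s|=\lfloor|\Omega|/(2S)\rfloor$ for $s\in[S]$.

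*Phase 1.* Let $\widetilde U\widetilde\Sigma\widetilde V^\top$ be a rank-$r$ truncated SVD of
$$\widehat M=\frac{d_1d_2}{|\Omega_0|}X_L^\top\mathcal P_{\Omega_0}(L^*)X_R,$$
and set $Z_{\rm init}=[\widetilde U;\widetilde V]\widetilde\Sigma^{1/2}$.

*Phase 2.* Define the closed convex set
$$\mathcal C=\Big\{[U;V]:\ \|X_LU\|_{2,\infty}\le\sqrt{\tfrac{\mu_0r}{d_1}}\|Z_{\rm init}\|,\ \ \|X_RV\|_{2,\infty}\le\sqrt{\tfrac{\mu_0r}{d_2}}\|Z_{\rm init}\|\Big\}.$$
Let $\mathcal P_{\mathcal C}(\cdot,\delta)$ be a routine that returns the projection onto $\mathcal C$ with Frobenius error at most $\delta$ in each block. Set $Z_0=\mathcal P_{\mathcal C}(Z_{\rm init},\delta)$ and
$$Z_s=\mathcal P_{\mathcal C}\big(Z_{s-1}-\eta\nabla f_{\Omega_s}(Z_{s-1}),\delta\big),\qquad s=1,\dots,S.$$

*Phase 3.* Set $Z^0=Z_S$ and $Z^{t+1}=Z^t-\tau\nabla f_\Omega(Z^t)$ for $0\le t<T$. Writing $Z^T=[U^T;V^T]$, output $M^T=U^T(V^T)^\top$.

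**Remark 4.1** (Order of operations in Phase 1). The original proof, at its equation (A.4), works with $\widehat M$, and Yang and Ma (2026) also multiply by the features before truncating. The pseudocode of March 2018 instead truncates $\mathcal P_{\Omega_0}(L^*)$ first. With that order the theorem fails.

To see this, take $d_1=d_2=d$ even and $M^*=\operatorname{diag}(2,1)$. Let the two columns of $X_L=X_R$ be the normalized indicators of the two halves of $[d]$. Then $\mu_0=\mu_1=1$ and $n=r=\kappa=2$. Let $pd^2=C\log d$ for any fixed $C$. With probability tending to one, no two observed entries share a row or column, and $\Omega_0$ contains at least two entries of the first diagonal block. The two leading singular pairs of $\mathcal P_{\Omega_0}(L^*)$ are then supported on the first half, so the second rows of both initial factors vanish. Gradient steps and exact projections keep these rows zero. Hence $\|M^T-M^*\|_F\ge1$ for every $T$.

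## 5 Main Theory

**Definition 5.1.** The Procrustes distance is $D(Z,Z^*)=\min_Q\|Z-Z^*Q\|_F$, where $Q$ ranges over the $r\times r$ orthogonal matrices.

Throughout this section, Assumptions 3.1 and 3.2 hold, the parameters satisfy
$$0<\eta,\tau\le\frac1{6\sigma_1^*},\qquad S\ge\frac{40\log n}{\eta\sigma_r^*},\qquad \delta\le\frac{\eta\sigma_r^*}{8000}\sqrt{\frac{\sigma_r^*}{\mu_1n}},\tag{5.1}$$
and, for a sufficiently large universal constant $c_0$,
$$|\Omega|\ge c_0\,\mu_0\mu_1r\kappa n\,\max\{S,r\kappa\}\log d.\tag{5.2}$$
The radius within which fresh samples become unnecessary is governed by
$$\theta=\min\Big\{1,\sqrt{\mu_0r/(\mu_1n)}\Big\}.$$

**Theorem 5.2** (Initialization). With probability at least $1-2d^{-6}$,
$$D(Z_{\rm init},Z^*)\le\tfrac1{100}\min\{1,\sqrt n\,\theta\}\sqrt{\sigma_r^*}.$$

The second term in the minimum means that Phase 2 only has to gain a factor $\sqrt n$, however large $\mu_1$ is.

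**Theorem 5.3** (Projected descent on subsamples). With probability at least $1-(3S+2)d^{-6}$,
$$D(Z_S,Z^*)\le\tfrac1{50}\theta\sqrt{\sigma_r^*}.$$

**Theorem 5.4** (Plain gradient descent). With probability at least $1-2d^{-6}$, the following holds for every starting point with $D(Z^0,Z^*)\le\frac1{50}\theta\sqrt{\sigma_r^*}$ and every $T\ge0$:
$$D(Z^T,Z^*)\le(1-\tau\sigma_r^*/40)^T\,D(Z^0,Z^*).$$

Together these give the main theorem.

**Theorem 5.5.** With probability at least $1-1/d$, for every $T\ge0$,
$$\|M^T-M^*\|_F\le\sqrt{\sigma_1^*\sigma_r^*}\,(1-\tau\sigma_r^*/40)^T.$$
In particular, fix $c_2,c_3\in(0,1/6]$. Take $\eta=c_2/(r\sigma_1^*)$, $\tau=c_3/\sigma_1^*$, $S=\lceil40r\kappa\log n/c_2\rceil$, and $\delta$ as in (5.1). There is a constant $c_1$, depending only on $c_2$, such that if
$$|\Omega|\ge c_1\mu_0\mu_1r^2\kappa^2n\log n\log d,$$
then, with the same probability, $\|M^T-M^*\|_F\le\sqrt{\sigma_1^*}\,\epsilon$ whenever $T\ge(40\kappa/c_3)\log(\sqrt{\sigma_r^*}/\epsilon)$.

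**Remark 5.6.** The second assertion contains Theorem 5.5 of Zhang et al. (2018). Their sample size has $\max\{\mu_1n,\mu_0r\kappa\}$ in place of $\mu_1n$, and their failure probability is of order $r\kappa\log n/d$.

Their expressions $T=O(\kappa\log(1/\epsilon))$ and $\delta=O(1/(r\kappa n^2))$ suppress the scale $\sigma_r^*$, and the second also suppresses $\mu_1$. Written out, their Theorems 5.3 and 5.4 require $\delta$ of order at most $\sqrt{\sigma_r^*}/(r\kappa\mu_1^2n^2)$. Condition (5.1) permits the larger order $\sqrt{\sigma_r^*}/(r\kappa\sqrt{\mu_1n})$.

Taking $\eta=1/(6\sigma_1^*)$ and $S=\lceil240\kappa\log n\rceil$ in the first assertion gives the last row of Table 1.

## 6 Conclusions and Future Work

Both descent phases of Multi-Phase Procrustes Flow contract for the same reason: the Jacobian at the iterate is close in operator norm to the Jacobian at the nearest solution. With the larger step size, the factor $r^2$ in the sample size comes only from the spectral initialization. A sharper initialization is therefore the natural route to a bound linear in $r$.

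## A Proofs of the Main Results

Replacing $(M^*,\eta,\tau,\delta)$ by $(\lambda^2M^*,\eta/\lambda^2,\tau/\lambda^2,\lambda\delta)$ multiplies the iterates by $\lambda$. We may therefore assume $\sigma_r^*=1$ and $\sigma_1^*=\kappa$. Put $\rho=\mu_0r$ and $\nu=\mu_1n$.

To each index $(i,j)$ attach the vectors $x=\sqrt{d_1}X_L^\top e_i$ and $y=\sqrt{d_2}X_R^\top e_j$. Let $\mathbb E_\Gamma$ denote the average over $(i,j)\in\Gamma$, and $\mathbb E$ the average over all indices. Under $\mathbb E$, the vectors $x$ and $y$ are independent, with $\mathbb Exx^\top=I$ and $\mathbb Eyy^\top=I$. Thus
$$\mathbb E(x^\top Ay)^2=\|A\|_F^2,\qquad\|x\|^2,\|y\|^2\le\nu,\qquad\|\bar U^\top x\|^2,\|\bar V^\top y\|^2\le\rho.\tag{A.1}$$

Let $\mathcal T$ be the space of matrices of the form $\bar UB^\top+C\bar V^\top$. Its orthogonal projection $\mathcal P_{\mathcal T}$ satisfies
$$A-\mathcal P_{\mathcal T}A=(I-\bar U\bar U^\top)A(I-\bar V\bar V^\top),\qquad\|\mathcal P_{\mathcal T}A\|_F^2\le\|\bar U^\top A\|_F^2+\|A\bar V\|_F^2.\tag{A.2}$$
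In particular, $\|\mathcal P_{\mathcal T}(xy^\top)\|_F^2\le\rho(\|x\|^2+\|y\|^2)\le2\rho\nu$.

Set $\beta_\Gamma=44\log d/|\Gamma|$ and $\gamma=10^{-7}$. For $c_0$ large, (5.2) gives
$$\beta_{\Omega_0}\le\frac{\gamma}{\rho\nu r\kappa^2},\qquad\beta_\Gamma\le\frac{\gamma}{\rho\nu\kappa}\quad\text{for }\Gamma\in\{\Omega_1,\dots,\Omega_S,\Omega\}.\tag{A.3}$$

Given $Z=[U;V]$, let $Z_\star=[U_\star;V_\star]=Z^*Q$ attain the minimum in Definition 5.1, with ties broken by a fixed rule. We call $H=Z-Z_\star$ the *error* of $Z$, and write $h=\|H\|_F$. Note that
$$UV^\top-M^*=(U_\star H_V^\top+H_UV_\star^\top)+H_UH_V^\top,\tag{A.4}$$
where the term in parentheses lies in $\mathcal T$.

### A.1 Proof of Theorem 5.2

We use the following deterministic bound, proved in Section B.1.

**Lemma A.1** (Quadratic growth). Every $Z=[U;V]$ satisfies
$$h^2\le4\|UV^\top-M^*\|_F^2+\|U^\top U-V^\top V\|_F^2.$$

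*Proof of Theorem 5.2.* Let $Z=Z_{\rm init}$, $E=UV^\top-M^*$ and $\Delta=\widehat M-M^*$. Since $U^\top U=V^\top V$, Lemma A.1 gives $h\le2\|E\|_F$. Since $UV^\top$ is a best rank-$r$ approximation of $\widehat M$, we have $\|E-\Delta\|_F\le\|\Delta\|_F$. Using (A.4) and (A.2),
$$\begin{aligned}\|E\|_F^2\le2\langle\Delta,E\rangle&=2\langle\mathcal P_{\mathcal T}\Delta,E\rangle+2\langle\Delta-\mathcal P_{\mathcal T}\Delta,H_UH_V^\top\rangle\\&\le2\|\mathcal P_{\mathcal T}\Delta\|_F\|E\|_F+\|\Delta\|h^2.\end{aligned}$$
If $\|\Delta\|\le1/8$, the last term is at most $\|E\|_F^2/2$, and so
$$h\le2\|E\|_F\le8\|\mathcal P_{\mathcal T}\Delta\|_F.\tag{A.5}$$

Now $\Delta=(\mathbb E_{\Omega_0}-\mathbb E)[a\,xy^\top]$, where $a=x^\top M^*y$. By (A.1), $|a|\le\rho\kappa$. Also, the average of $a^2$ over either one of $x,y$, with the other fixed, is at most $\rho\kappa^2$. We apply Bernstein's inequality (C.1) twice, with $\beta_{\Omega_0}$ bounded by (A.3).

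For the matrices $a\,xy^\top$, we have $\mathbb E[a^2\|y\|^2xx^\top]\preceq\rho\nu\kappa^2I$, and likewise with $x$ and $y$ exchanged. Taking $b=\rho\nu\kappa$ and $w=\rho\nu\kappa^2$ gives $\|\Delta\|\le2\sqrt{\gamma/r}\le1/8$. By (A.2),
$$\|\mathcal P_{\mathcal T}\Delta\|_F\le\sqrt{2r}\,\|\Delta\|\le3\sqrt\gamma.$$

Next regard $a\,\mathcal P_{\mathcal T}(xy^\top)$ as a vector. Its length is at most $b=\rho\kappa\sqrt{2\rho\nu}$. Its mean squared length is at most $\rho\,\mathbb E[a^2(\|x\|^2+\|y\|^2)]\le2\rho^2\kappa^2n$, which we take as $w$. This gives
$$\|\mathcal P_{\mathcal T}\Delta\|_F\le3\sqrt{\gamma n\rho/\nu}.$$

Insert the smaller of the two bounds in (A.5), and note that $24\sqrt\gamma<1/100$. ∎

### A.2 Proof of Theorem 5.3

Define two symmetric bilinear maps on $\mathbb R^{(n_1+n_2)\times r}$:
$$\Phi(W,K)=W_UK_V^\top+K_UW_V^\top,\qquad\Psi(W,K)=\operatorname{sym}(W_U^\top K_U-W_V^\top K_V).$$
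By the triangle and Cauchy–Schwarz inequalities,
$$\max\big\{\|\Phi(W,K)\|_F^2,\ \|\Psi(W,K)\|_F^2\big\}\le\big(\|W_U\|^2+\|W_V\|^2\big)\|K\|_F^2.\tag{A.6}$$

For an index set $\Gamma$, let $J_WK$ be the vector that lists the numbers $|\Gamma|^{-1/2}x^\top\Phi(W,K)y$ for $(i,j)\in\Gamma$, followed by the entries of $\Psi(W,K)$. Then $J_WK$ is symmetric and bilinear in $(W,K)$, and
$$\|J_WK\|^2=\mathbb E_\Gamma\big(x^\top\Phi(W,K)y\big)^2+\|\Psi(W,K)\|_F^2.\tag{A.7}$$
Call $\Gamma$ *regular* if
$$\tfrac12\|A\|_F^2\le\mathbb E_\Gamma(x^\top Ay)^2\le\tfrac32\|A\|_F^2\qquad\text{for all }A\in\mathcal T.$$

The next two lemmas serve both descent phases. They are proved in Sections B.2 and B.3.

**Lemma A.2** (One step). Suppose that $\Gamma$ is regular and that the error $H$ of $Z$ satisfies $\|J_H\|\le1/10$. Then, for $0<\eta\le1/(6\kappa)$,
$$\|Z-\eta\nabla f_\Gamma(Z)-Z_\star\|_F\le(1-\eta/40)\,h.$$

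**Lemma A.3** (Sampling). Let $\Gamma$ be a uniformly random subset of a fixed set $\Lambda\subseteq[d_1]\times[d_2]$, of a prescribed size for which $\beta_\Gamma\le\gamma/(\rho\nu\kappa)$. Each of the following holds with probability at least $1-d^{-6}$.

(a) If $\Lambda=[d_1]\times[d_2]$, then $\Gamma$ is regular.

(b) If $\Lambda=[d_1]\times[d_2]$, then $\|J_H\|\le1/10$ simultaneously for all $H$ with $\|H\|_F\le\theta/50$.

(c) If $|\Lambda|\ge d_1d_2/4$, and $H$ is a fixed matrix with $\|H\|_F\le1/50$ and $\|H_U^\top x\|,\|H_V^\top y\|\le4\sqrt{\rho\kappa}$ at every index, then $\|J_H\|\le1/10$.

*Proof of Theorem 5.3.* Let $H_s$ be the error of $Z_s$, and let $h_s=\|H_s\|_F$.

Each $\Omega_s$, considered alone, is a uniformly random subset of all indices, so parts (a) and (b) of Lemma A.3 apply to it. Conditionally on $\Omega_0,\dots,\Omega_{s-1}$, the matrix $H_{s-1}$ is fixed and $\Omega_s$ is a uniformly random subset of the unused indices. If $s-1\le S/2$, at most $3|\Omega|/4\le3d_1d_2/4$ indices have been used. For these $s$, part (c) applies whenever $H_{s-1}$ meets its hypotheses.

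We exclude the failure events of all these applications and of Theorem 5.2. Their total probability is at most $(3S+2)d^{-6}$.

Put $h_{\rm init}=D(Z_{\rm init},Z^*)$. Since $\|Z^*\|=\sqrt{2\kappa}$ and $h_{\rm init}\le1/100$, we have $\sqrt\kappa\le\|Z_{\rm init}\|\le2\sqrt\kappa$. Hence $\mathcal C$ contains every $Z^*Q$. Moreover, for every $s$,
$$\|(H_s)_U^\top x\|,\ \|(H_s)_V^\top y\|\le2\sqrt{\rho\kappa}+\sqrt\nu\,\delta+\sqrt{\rho\kappa}\le4\sqrt{\rho\kappa}.\tag{A.8}$$
The three terms come from the constraint, the projection error and $Z_\star$.

We show by induction that
$$h_s\le(1-\eta/40)^sh_{\rm init}+\theta/100.\tag{A.9}$$
By Theorem 5.2, (A.9) implies $h_s\le1/50$. When $s\ge S/2$ it implies $h_s\le\theta/50$, because then $(1-\eta/40)^s\le n^{-1/2}$ by (5.1).

Since $\theta\ge\nu^{-1/2}$, condition (5.1) gives $2\delta\le(\eta/40)(\theta/100)$. Exact projection onto $\mathcal C$ does not increase the distance to any point of $\mathcal C$. Thus $h_0\le h_{\rm init}+2\delta$, which proves the case $s=0$.

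Assume (A.9) for $s-1$. Then $\|J_{H_{s-1}}\|\le1/10$ for $\Gamma=\Omega_s$. This follows from (c) and (A.8) if $s-1\le S/2$, and from (b) otherwise. Lemma A.2, followed by the projection, gives
$$h_s\le(1-\eta/40)h_{s-1}+2\delta,$$
which proves (A.9) for $s$. Taking $s=S$ finishes the proof. ∎

### A.3 Proof of Theorem 5.4

With probability at least $1-2d^{-6}$, parts (a) and (b) of Lemma A.3 hold for $\Gamma=\Omega$. Lemma A.2, with step size $\tau$, then applies at every $Z$ with $D(Z,Z^*)\le\theta/50$. Each step contracts the distance by the factor $1-\tau/40$, so the iterates stay in this region. ∎

### A.4 Proof of Theorem 5.5

We have $S\le|\Omega|\le d^2$ and $d\ge2$. The conclusions of Theorems 5.3 and 5.4 therefore both hold, except with probability at most $(3S+4)d^{-6}\le7d^{-4}\le1/d$. On this event $h=D(Z^T,Z^*)\le(1-\tau/40)^T/50$. By (A.4) and (A.6),
$$\|M^T-M^*\|_F\le\sqrt{2\kappa}\,h+h^2/2\le\sqrt\kappa\,(1-\tau/40)^T.$$
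Undoing the normalization gives the first assertion. The second follows by substituting the stated parameters in (5.1) and (5.2). ∎

## B Proofs of the Technical Lemmas in Section A

### B.1 Proof of Lemma A.1

For any $Z=[U;V]$ and $Z'=[U';V']$,
$$\langle ZZ^\top,Z'Z'^\top\rangle=\|U^\top U'+V^\top V'\|_F^2=4\langle UV^\top,U'V'^\top\rangle+\|U^\top U'-V^\top V'\|_F^2.$$
Apply this to the pairs $(Z,Z)$, $(Z,Z_\star)$ and $(Z_\star,Z_\star)$. Since $U_\star^\top U_\star=V_\star^\top V_\star$, we obtain
$$\|ZZ^\top-Z_\star Z_\star^\top\|_F^2=4\|UV^\top-M^*\|_F^2+\|U^\top U-V^\top V\|_F^2-2\|U^\top U_\star-V^\top V_\star\|_F^2.$$
It remains to bound the left side below by $h^2$.

The optimal $Q$ maximizes $\operatorname{tr}(Z^\top Z^*Q)$, so $Z^\top Z_\star$ is symmetric and positive semidefinite. Put $W=(Z+Z_\star)/2$. Then $W^\top H$ is symmetric, and $4W^\top W\succeq Z_\star^\top Z_\star\succeq2I$. Therefore
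$$\|ZZ^\top-Z_\star Z_\star^\top\|_F^2=\|WH^\top+HW^\top\|_F^2=2\|WH^\top\|_F^2+2\|W^\top H\|_F^2\ge h^2.\qquad∎$$

### B.2 Proof of Lemma A.2

For $0<t\le1$, the triangle inequality shows that $D(Z_\star+tH,Z^*)=th$. Apply Lemma A.1 at $Z_\star+tH$, divide by $t^2$, and let $t\to0$. This gives
$$h^2\le4\|\Phi(Z_\star,H)\|_F^2+4\|\Psi(Z_\star,H)\|_F^2.$$
Since $\Phi(Z_\star,K)\in\mathcal T$ for every $K$, regularity together with (A.6) and (A.7) yields
$$\|J_{Z_\star}H\|\ge h/\sqrt8\ge h/3,\qquad\|J_{Z_\star}\|^2\le\big(\tfrac32+1\big)\cdot2\kappa=5\kappa.$$
As $J_Z=J_{Z_\star}+J_H$, it follows that $\|J_ZH\|\ge(\frac13-\frac1{10})h$ and $\|J_Z\|^2\le6\kappa\le1/\eta$.

Now put
$$R=\tfrac12(J_ZZ-J_{Z_\star}Z_\star)=J_ZH-\tfrac12J_HH.$$
This vector lists the numbers $|\Gamma|^{-1/2}x^\top(UV^\top-M^*)y$ and the entries of $\frac12(U^\top U-V^\top V)$. Hence $f_\Gamma(Z)=\frac12\|R\|^2$ and $\nabla f_\Gamma(Z)=J_Z^\top R$, where $J_Z^\top$ is the adjoint of $J_Z$. Consequently
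$$\begin{aligned}\|H-\eta J_Z^\top R\|_F^2&\le h^2-2\eta\langle J_ZH,R\rangle+\eta\|R\|^2\\&=h^2-\eta\|J_ZH\|^2+\tfrac\eta4\|J_HH\|^2\\&\le\Big(1-\eta\big(\tfrac7{30}\big)^2+\tfrac{\eta}{400}\Big)h^2\le\Big(1-\frac\eta{20}\Big)h^2.\end{aligned}$$
Taking square roots completes the proof. ∎

### B.3 Proof of Lemma A.3

Each part applies the Gram matrix bound (C.2) to one family of vectors $v$. Matrices are regarded as vectors, and $G=\mathbb E_\Lambda vv^\top$.

(a) Take $v=\mathcal P_{\mathcal T}(xy^\top)$, so that $\langle v,A\rangle=x^\top Ay$ for $A\in\mathcal T$. Here $G=\mathcal P_{\mathcal T}$ and $\|v\|^2\le2\rho\nu$. The deviation in (C.2) is at most $\frac14+4\gamma\le\frac12$.

(b) Take $v=xy^\top$. Here $G=I$ and $\|v\|^2\le\nu^2$, so
$$\|\mathbb E_\Gamma vv^\top\|\le\tfrac54+2\gamma\nu/\rho\le2\theta^{-2}.$$
By (A.6) and (A.7), $\|J_H\|^2\le3\theta^{-2}\|H\|_F^2$ for every $H$. This is below $1/100$ when $\|H\|_F\le\theta/50$.

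(c) Take $v=[\,xy^\top H_V;\ yx^\top H_U\,]$, so that $\langle v,K\rangle=x^\top\Phi(H,K)y$. Here $\|v\|^2\le32\rho\nu\kappa$. The average of a nonnegative function over $\Lambda$ is at most four times its average over all indices. So (A.1) and (A.6) give $\|G\|\le4\|H\|_F^2$. By (A.6), (A.7) and (C.2),
$$\|J_H\|^2\le\|\mathbb E_\Gamma vv^\top\|+\|H\|_F^2\le6\|H\|_F^2+64\gamma<1/100.\qquad∎$$

## C Additional Auxiliary Lemmas

We cite the matrix Bernstein inequality for sampling without replacement.

**Lemma C.1** (Gross and Nesme, 2010, Theorem 1). Let $(Y_\omega)_{\omega\in\Lambda}$ be a finite family of Hermitian $q\times q$ matrices with $\mathbb E_\Lambda Y=0$, $\|Y_\omega\|\le c$ and $\|\mathbb E_\Lambda Y^2\|\le w$. If $\Gamma$ is a uniformly random $k$-subset of $\Lambda$, then for all $t>0$,
$$\mathbb P\big\{\|\mathbb E_\Gamma Y\|>t\big\}\le2q\exp\Big(-k\min\Big\{\frac{t^2}{4w},\frac t{2c}\Big\}\Big).$$

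We use it in two forms. First, let $(A_\omega)_{\omega\in\Lambda}$ be matrices with at most $2d^2$ rows and at most $2d^2$ columns. Suppose that $\|A_\omega\|\le b$, and that $\|\mathbb E_\Lambda AA^\top\|$ and $\|\mathbb E_\Lambda A^\top A\|$ are at most $w$. For column vectors, the latter condition reduces to $\mathbb E_\Lambda\|A\|^2\le w$. Center the matrices $\left[\begin{smallmatrix}0&A_\omega\\A_\omega^\top&0\end{smallmatrix}\right]$, which does not increase their second moment, and apply Lemma C.1 with $c=2b$ and $2q\le8d^2\le d^5$. With probability at least $1-d^{-6}$,
$$\|\mathbb E_\Gamma A-\mathbb E_\Lambda A\|\le\sqrt{w\beta_\Gamma}+b\beta_\Gamma,\qquad\beta_\Gamma=44\log d/|\Gamma|.\tag{C.1}$$

Second, take $A=vv^\top$ with $\|v\|^2\le b$, and let $G=\mathbb E_\Lambda vv^\top$. Then $w=b\|G\|$ is admissible. By the arithmetic–geometric mean inequality, with the same probability,
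$$\|\mathbb E_\Gamma vv^\top-G\|\le\tfrac14\|G\|+2b\beta_\Gamma.\tag{C.2}$$
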